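\documentclass[11pt,letterpaper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Random Utility Models on a Continuum of Budgets:\\
A Flow Characterization and Undecidability with Three Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

When every menu is observed, the finite-alternative random utility model (RUM) has a closed-form test. The Block--Marschak polynomials must be nonnegative \citep{falmagne}, and they are then the arc flows in the network of \cite{fiorini}. \cite{csz} (hereafter CSZ) build the corresponding network for finitely many consumption budgets, the setting of \cite{ks} (hereafter KS). This paper asks whether complete data lead to a finite test in that setting too. With three goods, they do not. We have three findings.
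\begin{enumerate}
\item The CSZ network characterizes RUM on the set of all budgets (Theorem~\ref{thm:flow}). Suppose that demand has a density on each budget and that its distribution varies continuously with prices. Then it is generated by a random utility function if and only if every finite family of budgets admits a CSZ flow.

\item With three goods, no algorithm decides whether this is the case (Theorem~\ref{thm:main}). This is so even for \textbf{\textit{explicit}} demand systems, whose density is a piecewise ratio of integer polynomials in prices, income and quantities. The problem is equivalent to the halting problem, and the number of budgets needed for a rejection has no computable bound (Corollary~\ref{cor:budgets}). Whether all finite families admit a flow remains undecidable with only eight fixed price vectors, each observed over an interval of incomes (Theorem~\ref{thm:engel}).

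\item Sharp welfare bounds cannot be computed, even approximately (Theorem~\ref{thm:welfare}). Given an explicit three-good system that is known to be rationalizable, no algorithm finds, to within ten percentage points, the largest share of consumers who may prefer one fixed budget to another.
\end{enumerate}

The negative results need both heterogeneity and a third good. For one consumer with smooth demand, the Slutsky conditions can be checked one budget at a time \citep{hu}. For a population choosing between two goods, it is enough to check pairs of budgets \citep{hs}; see \cite{hn} for the smooth case. Theorem~\ref{thm:main} shows that neither result has an algorithmically verifiable counterpart that covers all explicit three-good systems. We know of no earlier undecidability result for RUM.\footnote{On finitely many budgets the test is a finite linear program. \cite{scd} and \cite{csz2} give algorithms for it, and \cite{koida} study half-space descriptions. \cite{bv} show that a different problem, finding the largest rationalizable subset of one consumer's choices, becomes NP-complete at three goods.}

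Section~\ref{section:setup} gives the setup and recalls the CSZ test. Section~\ref{section:flow} extends the test to all budgets, and Section~\ref{section:und} states the undecidability results, starting from an example. All proofs are in Section~\ref{section:proofs}.

\section{The Setup and the CSZ Test}\label{section:setup}

\subsection{Budgets and Demand Systems}

There are $K$ goods. A price vector $p\in\R^K_{++}$ defines the budget $\B(p)=\{y\in\R^K_+:p\cdot y=1\}$. A bundle $y$ is \textit{below} $\B(p)$ if $p\cdot y<1$ and \textit{above} it if $p\cdot y>1$. A \textit{demand system} assigns a probability distribution $P_\B$ on $\B$ to each budget $\B$ in some collection. As in CSZ, we maintain the following.

\begin{assumption}[Densities]\label{a:density}
Each $P_\B$ has a density with respect to surface measure on $\B$.
\end{assumption}

When $K=3$, we also write a budget as $(q,m)$. Here $q\in\R^2_{++}$ lists the prices of the first two goods, the third good has price one, and $m$ is income. We write $x=(y_1,y_2)$.

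\subsection{The Flow Test}

Fix finitely many distinct budgets and discard their intersections, which have probability zero. Two points of a budget are in the same \textit{patch} if they are below the same budgets. A choice of one bundle per budget is \textit{acyclic} if the relation ``the choice on $\B$ is below $\B'$'' has no cycle. This depends only on the chosen patches.

The nodes of the CSZ network are the sets $S$ of budgets. For each $\B\notin S$, there is one arc from $S$ to $S\cup\{\B\}$ for every patch of $\B$ that is above all budgets outside $S\cup\{\B\}$.

\begin{definition}[Flow test]
A finite family of budgets passes the flow test if there is a nonnegative unit flow from the empty set to the whole family such that the total flow on the arcs of each patch equals the probability of that patch.
\end{definition}

Theorem~2 of CSZ states that a family passes if and only if its patch probabilities are a mixture of acyclic patch choices. By drawing bundles within patches, we can restate this as follows: \textit{a family passes if and only if the $P_\B$ are the marginals of an almost surely acyclic random choice.}

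\section{A Flow Characterization on All Budgets}\label{section:flow}

We call a utility function $U$ \textit{increasing} if it is nondecreasing and $y\gg y'$ implies $U(y)>U(y')$.

\begin{definition}[Rationalizability]\label{def:rum}
A rationalization of a demand system is a jointly measurable random utility function on a countably additive probability space, with increasing and upper semicontinuous realizations, such that on each budget $\B$ the maximizer is almost surely unique and has distribution $P_\B$.
\end{definition}

\begin{assumption}[Complete and continuous data]\label{a:complete}
The system is defined on all budgets, and $p\mapsto P_{\B(p)}$ is weakly continuous.
\end{assumption}

\begin{theorem}\label{thm:flow}
Let $K\ge2$. Under Assumptions~\ref{a:density} and~\ref{a:complete}, the following are equivalent:
\begin{enumerate}
\item The system is rationalizable.
\item Every finite family of budgets passes the flow test.
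\item Every finite family of budgets with rational prices passes the flow test.
\end{enumerate}
The utility functions can be taken to be quasiconcave.\footnote{\cite{mcfadden} obtains countably additive rationalizations under compactness conditions on the class of decision rules. No such condition is imposed here. \cite{reny} proves a deterministic theorem for arbitrary infinite data.}
\end{theorem}

\section{Undecidability with Three Goods}\label{section:und}

From here on, $K=3$. Theorem~\ref{thm:flow} involves infinitely many networks, and the question is whether some finite procedure can replace them.

\subsection{An Example with Nine Baskets}\label{section:example}

Let $d_1,\dots,d_4$ be the vectors $(1,0),(0,1),(-1,0),(0,-1)$, with indices taken modulo four. Let $q^\circ=(10,10)$, and let $\eps>0$ be a small rational constant, fixed in Section~\ref{section:demand}. A consumer is described by shocks $\theta_0,\dots,\theta_4\in[-1,1]$ and a number $\zeta\in[2,3]$. She has nine subsistence baskets $b_i=(x_i,c_i)$, indexed by $i\in\{-1,0,1\}^2$, where
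\[
x_i=(5,5)+i,\qquad c_i=\bar c_i+\eps\times(\text{shock of }i),\qquad \bar c_i=30+h_i-q^\circ\cdot i.
\]
The numbers $h_i$ and the shocks are as follows:
\[
\begin{array}{c|ccc}
i & (0,0) & d_k & d_k+d_{k+1}\\ \hline
h_i & 0 & 1 & 3\\
\text{shock} & \theta_0 & \theta_k & -\theta_k
\end{array}
\]
Each basket lies on a strictly increasing path that starts at the origin:
\[
b_i(u)=\begin{cases}
b_i+u\,(1,\zeta,1), & u\ge-1,\\
(u+2)\,b_i(-1), & -2\le u\le-1.
\end{cases}
\]
Her utility $U(y)$ is the largest $u$ such that $y$ weakly dominates a convex combination of the $b_i(u)$. This function is continuous, quasiconcave and increasing. On any budget she finds the cheapest basket and moves along its path until her income is spent. Figure~\ref{fig:cells} shows which basket is cheapest.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=0.75,every node/.style={fill=white,inner sep=1.5pt}]
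\draw[dashed,gray] (-3.7,0)--(3.7,0) (0,-3.7)--(0,3.7);
\draw[thick] (-1,-1) rectangle (1,1);
\foreach \r in {0,90,180,270}{
\begin{scope}[rotate=\r]
\draw[thick] (1,1)--(2,2) (3.7,2)--(2,2)--(2,3.7);
\fill (1.5,1.5) circle (2.5pt) (3,2) circle (2.5pt) (2,3) circle (2.5pt);
\end{scope}}
\node at (0,0) {$\theta_0$};
\node at (2.7,0) {$\theta_1$}; \node at (0,2.7) {$\theta_2$};
\node at (-2.7,0) {$\theta_3$}; \node at (0,-2.7) {$\theta_4$};
\node at (3,3) {$-\theta_1$}; \node at (-3,3) {$-\theta_2$};
\node at (-3,-3) {$-\theta_3$}; \node at (3,-3) {$-\theta_4$};
\end{tikzpicture}
\caption{The price cells in which each basket is cheapest when $\eps=0$, in the coordinates $q^\circ-q$. Each cell is labeled by the shock of its basket. Dashed lines separate the four quadrants. Dots mark the boundary points used in the proofs.}
\label{fig:cells}
\end{figure}

Let $Q_k$ be the quadrant of prices $q=q^\circ-\alpha d_k-\beta d_{k+1}$ with $\alpha,\beta\ge0$. Apart from the shocks and a common term, the baskets $0$, $d_k$, $d_{k+1}$ and $d_k+d_{k+1}$ cost
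\begin{equation}\label{eq:costs}
0,\qquad 1-\alpha,\qquad 1-\beta,\qquad 3-\alpha-\beta
\end{equation}
on $Q_k$. Every other basket costs at least one unit more than the cheapest of these. Hence, among $\theta_1,\dots,\theta_4$, demand on $Q_k$ involves only $\theta_k$ and $\theta_{k+1}$. We can therefore write down a demand system from four bivariate distributions, whether or not they come from one population.

\begin{definition}[Cyclic marginal problem]
A cyclic marginal problem is a list $\mu=(\mu_1,\dots,\mu_4)$ of distributions on $[-1,1]^2$ in which the second marginal of $\mu_k$ equals the first marginal of $\mu_{k+1}$. Each $\mu_k$ is a finite mixture of uniform distributions on axis-parallel rectangles or on segments of finite positive slope other than one. All weights and vertices are rational. A solution is a distribution of $(\theta_1,\dots,\theta_4)$ with $(\theta_k,\theta_{k+1})\sim\mu_k$ for all $k$.
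\end{definition}

The system $P^\mu$ is defined on $Q_k$ as the demand of the consumers above when $(\theta_k,\theta_{k+1})\sim\mu_k$, and $\theta_0$ and $\zeta$ are uniform and independent of each other and of this pair.

For instance, let $\mu_1,\mu_2,\mu_3$ be uniform on the part of $[-1,1]^2$ where the two signs agree, and let $\mu_4$ be uniform on the part where they differ. This problem has no solution. Lemma~\ref{lem:recover} below shows that $P^\mu$ then has no rationalization, by these consumers or by any others. Our main construction replaces this simple contradiction by one that arises exactly when a given Turing machine halts.\footnote{That cycles obstruct the gluing of marginals goes back to \cite{vorobev}. Undecidable marginal problems with infinitely many variables on a lattice appear in \cite{gkls}. We borrow the planar coding of Turing machines from \cite{moore} and the device of retracing a computation from \cite{bennett}. Figure~\ref{fig:cells} is a price complex in the sense of \cite{bk}.}

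\subsection{Formal Statements}

\begin{definition}[Explicit system]
A demand system is explicit if the density of $x$ on the budget $(q,m)$ is given by finitely many cases. Each case is described by inequalities between integer polynomials in $(q,m,x)$, and in each case the density is a ratio of two such polynomials.
\end{definition}

Throughout, ``halts'' means ``halts when started on a blank tape.''

\begin{theorem}\label{thm:main}
There is an algorithm that turns any Turing machine $\M$ into an explicit three-good system satisfying Assumptions~\ref{a:density} and~\ref{a:complete}, with the following properties:
\begin{enumerate}
\item Every family of three budgets passes the flow test.
\item If $\M$ does not halt, the system is rationalized by continuous, quasiconcave utility functions.
\item If $\M$ halts, some finite family of budgets fails the flow test.
\end{enumerate}
Hence rationalizability is undecidable for explicit systems satisfying the two assumptions. Conversely, there is an algorithm that, given such a system, stops if and only if the system is not rationalizable.
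\end{theorem}

By parts 2 and 3, undecidability persists if Definition~\ref{def:rum} is strengthened to continuous, quasiconcave utility or weakened to finitely additive probability.

\begin{corollary}\label{cor:budgets}
There is no computable function $J$ with the following property: every explicit three-good system of description length $L$ that satisfies Assumptions~\ref{a:density} and~\ref{a:complete} and is not rationalizable fails the flow test on some family of at most $J(L)$ budgets.
\end{corollary}

Household surveys typically offer a few price regimes and a wide range of incomes, as in \cite{bbc}. Income variation alone is enough for undecidability.

\begin{theorem}\label{thm:engel}
With three goods, there are eight fixed price vectors, each with a fixed bounded open interval of incomes, for which the following problem is undecidable: given an explicit system on these budgets, determine whether every finite family of them passes the flow test.
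\end{theorem}

A path in the CSZ network ranks the budgets. The share of consumers who prefer $\B$ to $\B'$ is therefore a linear function of the flow: it is the total flow on the arcs that add $\B$ to a node not containing $\B'$. Shares of this kind are the welfare measure of \cite{dkqs}. For a rationalizable system, let $\overline W(\B,\B')$ be the supremum, over all rationalizations, of the probability that maximized utility is strictly higher on $\B$ than on $\B'$.

\begin{theorem}\label{thm:welfare}
There are two fixed budgets $\B,\B'$ and an algorithm that turns any Turing machine $\M$ into a rationalizable explicit three-good system, satisfying Assumptions~\ref{a:density} and~\ref{a:complete}, such that
\[
\overline W(\B,\B')\ge0.99\ \text{ if $\M$ does not halt},\qquad
\overline W(\B,\B')\le0.76\ \text{ if $\M$ halts}.
\]
Hence no algorithm computes $\overline W(\B,\B')$ to within $0.1$ for all such systems.
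\end{theorem}

\begin{remark}
These results concern exact population data. The systems we construct have unbounded densities, and some of their two-budget restrictions hold with equality. We make no claim about the subclass of smooth, strictly positive densities, or about tests that allow a fixed error in the data.
\end{remark}

\section{Proofs}\label{section:proofs}

We begin by passing from finite to countable families.

\begin{lemma}\label{lem:countable}
If every finite subfamily of a countable family of budgets passes the flow test, there is an almost surely acyclic random choice $(Y_\B)$ on the whole family with $Y_\B\sim P_\B$.
\end{lemma}

\begin{proof}
The product of the budgets is compact and metrizable, so the distributions on it with the given marginals form a weakly compact set. Acyclicity on a given finite subfamily is a closed condition, because cycles are defined by strict inequalities. The distributions under which it holds almost surely thus form a nonempty closed subset. These subsets have the finite intersection property.
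\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}

If the choice of an increasing utility function on $\B$ is below $\B'$, then maximized utility is strictly higher on $\B'$. Its choices are therefore acyclic, so 1 implies 2. Clearly 2 implies 3.

Assume 3. Let $D=\{r^1,r^2,\dots\}$ be the positive rational price vectors, and take $(Y_r)_{r\in D}$ from Lemma~\ref{lem:countable}, discarding the null event on which there is a cycle. Draw an arrow $r\to r'$ if $r\cdot Y_{r'}<1$. Let $V(r)$ be the sum of $2^{-j}$ over all $r^j$ reachable from $r$, including $r$ itself. Then $r\to r'$ implies $V(r)>V(r')$. In particular, $r\ll r'$ implies $V(r)>V(r')$. Define
\[
U(y)=\inf\{V(r):r\in D,\ r\cdot y<1\}.
\]
This function is jointly measurable and nondecreasing. Its upper contour sets are intersections of closed half-spaces, so it is upper semicontinuous and quasiconcave. Moreover,
\begin{equation}\label{eq:UV}
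r\cdot y<1\quad\Longrightarrow\quad U(y)\le V(r)\le U(Y_r).
\end{equation}

To see that $U$ is increasing, let $y\gg y'$. Choose $r_j\in D$ with $r_j\cdot y<1$ and $V(r_j)\to U(y)$. This sequence is bounded, so we may assume $r_j\to\bar r$. Then $\bar r\cdot y'<1$. Pick $r,r'\in D$ with $\bar r\ll r\ll r'$ and $r'\cdot y'<1$. Eventually $r_j\ll r$, so $U(y)\ge V(r)>V(r')\ge U(y')$.

Now fix any $p$. Maximizers exist and lie on $\B(p)$. If there are two, say $y$ and $y'$, then $v\cdot y<0<v\cdot y'$ for some rational vector $v$. Fix $v\neq0$, and choose $r_j^\pm\in D$ with $j(r_j^\pm-p)\to\pm v$. Write $Y_j^\pm$ for the choices at $r_j^\pm$. Suppose that $v$ separates two maximizers in this way. Then $r_j^+\cdot y<1$ for large $j$. By \eqref{eq:UV} and because $U$ is increasing, $p\cdot Y_j^+\ge1=r_j^+\cdot Y_j^+$. The same argument applies to $y'$ and $r_j^-$, so
\begin{equation}\label{eq:bad}
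\limsup_j v\cdot Y_j^+\le0\le\liminf_j v\cdot Y_j^-.
\end{equation}
For $\gamma>0$ and large $j$, the events $\{v\cdot Y_j^+>\gamma\}$ and $\{v\cdot Y_j^-<-\gamma\}$ are disjoint, since together they give a two-cycle. By weak continuity, the probability of their union has limit inferior at least $P_{\B(p)}(|v\cdot y|>\gamma)$. This tends to one as $\gamma\to0$, by Assumption~\ref{a:density}. Thus \eqref{eq:bad} has probability zero. There are countably many $v$, so the maximizer is almost surely unique.

Finally, take $r_j\in D$ with $r_j\ll p$ and $r_j\to p$. By \eqref{eq:UV} and upper semicontinuity, every limit point of $Y_{r_j}$ is a maximizer on $\B(p)$. So $Y_{r_j}$ converges almost surely to the maximizer, whose distribution is $P_{\B(p)}$ by weak continuity. \qed

\subsection{From Machines to Marginal Problems}

A \textit{box network} has finitely many unit squares, whose points are its nodes, and finitely many arcs. An arc $a$ is an area-preserving map $\varphi_a(\xi,\eta)=(f_a(\xi),g_a(\eta))$ from a rational axis-parallel rectangle $R_a$ in one square into a square. The functions $f_a$ and $g_a$ are increasing and affine, with rational coefficients. There is also a supply $\Delta\in\{-1,0,1\}$. It is constant on each square, and it is nonzero only on squares in which almost every node is the start or end of an arc.

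A \textit{flow} is a list of measurable functions $F_a:R_a\to[-1,1]$ such that, at almost every node $w$,
\[
\sum_aF_a(w)-\sum_aF_a(\varphi_a^{-1}w)=\Delta(w).
\]
Undefined terms are zero. The left side is the net outflow at $w$. The \textit{mean} of the flow is $\bar F=\sum_a\int F_a\big/\sum_a\operatorname{area}(R_a)$.

\begin{lemma}\label{lem:machine}
From a Turing machine $\M$ one can compute two box networks.
\begin{enumerate}
\item The first has a flow if and only if $\M$ does not halt.
\item The second has zero supply. If $\M$ does not halt, some flow has $\bar F\ge24/25$. If $\M$ halts, every flow has $\bar F\le1/25$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\M$ makes at least one step, moves its head at every step, and never returns to its start state. By adding a step counter, we may also assume that it visits infinitely many cells unless it halts. Its run on the blank tape then never repeats a configuration.

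Let $\M'$ imitate $\M$ step by step on an arbitrary two-sided tape. It marks the leftmost and rightmost cells visited, so it knows when it scans a cell for the first time. If that cell is not blank, $\M'$ \textit{aborts}: it stops without changing anything. A configuration reached by $\M'$ reveals the current configuration of $\M$, and hence the number of steps taken. It also reveals the initial tape, which was blank on the cells already processed and is unchanged elsewhere. Therefore \textit{no run repeats a configuration, and runs from different tapes never meet}.

Let the alphabet be $\{0,\dots,N-1\}$. Use one square for each pair of a state and a scanned symbol. Let $\xi$ and $\eta$ be the left and right half-tapes read in base $N$, nearest cell first. We ignore the null set with ambiguous expansions. A step that writes $\ell$, moves right and finds $\ell'$ is the map
\[
(\xi,\eta)\mapsto\big((\ell+\xi)/N,\ N\eta-\ell'\big)\quad\text{on }[0,1]\times[\ell'/N,(\ell'+1)/N].
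\]
Left moves are symmetric. These maps are arcs.

The \textit{core} network consists of a forward copy of these squares and arcs, a backward copy with every arc reversed, and identity arcs from the aborting configurations in the forward copy to their twins. For a tape $w$, call its start configuration in the forward copy its \textit{entry}, and the twin of the entry its \textit{exit}.

Suppose that $\M$ does not halt. Then the run from almost every tape aborts. Following the run and then retracing it gives a path from the entry of that tape to its exit. These paths are disjoint. Sending one unit along each gives values in $\{0,1\}$, with net outflow $1$ at entries, $-1$ at exits and $0$ elsewhere.

Suppose instead that $\M$ halts. Then every run aborts or halts, and the run halts whenever the tape is blank on a certain finite window. Consider any bounded measurable values on the core arcs whose net outflow vanishes except at entries and exits. Let $I(w)$ be the net outflow at the entry of $w$, and $O(w)$ the net inflow at its exit. We claim that, almost everywhere,
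\begin{equation}\label{eq:balance}
I(w)=O(w)\ \text{ if the run from $w$ aborts},\qquad I(w)=0\ \text{ if it halts}.
\end{equation}
Since arcs preserve area, net outflow integrates to zero over any Borel set of nodes that no arc enters or leaves. Given a Borel set $E$ of tapes, let $G$ be the set of forward configurations whose run ends where the run from some tape in $E$ ends. This set is Borel. Because runs from different tapes never meet, its entries are exactly those of $E$. If all tapes in $E$ halt, no core arc enters or leaves $G$, so $\int_EI=0$. If all of them abort, the same holds for the union of $G$ and its twin, so $\int_E(I-O)=0$. This proves \eqref{eq:balance}.

The first network is the core with supply $1$ at entries and $-1$ at exits. We exhibited a flow when $\M$ does not halt. When $\M$ halts, the halting tapes have positive area, so $I\equiv1$ contradicts \eqref{eq:balance}.

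For the second network, let $T$ shift the tape by one cell. Join the exit of each $w$ to the entry of $Tw$ by a chain of identity arcs through new squares, followed by the arcs of $T$. Make the chain so long that it accounts for at least $24/25$ of the total area of the arcs. If $\M$ does not halt, extend the unit flow on the paths above by the value $1$ on the chain. If $\M$ halts, any flow has the value $O(w)=I(Tw)$ along the chain from $w$. By \eqref{eq:balance}, $I(w)=I(Tw)$ on aborting tapes and $I(w)=0$ on halting ones. Almost every half-tape contains arbitrarily long blank stretches, so almost every $w$ has a shift $T^jw$, $j\ge0$, that halts. Hence the flow vanishes almost everywhere on the chain, and $\bar F\le1/25$.
\end{proof}

\begin{lemma}\label{lem:marginal}
From a box network one can compute a cyclic marginal problem that has a solution if and only if the network has a flow. Each marginal gives probability $1/2$ to each of $[-1,-\frac34]$ and $[\frac34,1]$. The values of $\Pr(\theta_1>0>\theta_3)$ over all solutions are exactly the values of $(1-\bar F)/4$ over all flows.
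\end{lemma}

\begin{proof}
Divide each arc $a$ into four \textit{links} by inserting new squares $a^1,a^2,a^3$, with zero supply. Links 1, 2 and 3 are the identity on $R_a$, and link 4 is $\varphi_a$. Call the original squares and the squares $a^2$ \textit{even}, and the others \textit{odd}. Each link joins an even square to an odd one, and no two links join the same two squares. Let $H=4\sum_a\operatorname{area}(R_a)$, and let $\deg(w)$ count the links at the node $w$.

Define a reference distribution $\lambda$ as follows. Draw a link and a point on it, uniformly by area. This gives a node $(\xi,\eta)$ in an even square $\Sigma$ and a node $(\xi',\eta')$ in an odd square $\Sigma'$. Draw independent fair signs $\sigma$ and $\tau$. If the link has number $\ell$, put $(\sigma',\tau')=(-1)^{\ell+1}(\sigma,\tau)$. Let $\theta_1,\dots,\theta_4$ encode, in this order,
\[
(\Sigma,\sigma,\xi),\qquad(\Sigma,\tau,\eta),\qquad(\Sigma',\tau',\eta'),\qquad(\Sigma',\sigma',\xi').
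\]
For the encoding, give each pair of a square and a sign its own rational interval, inside $[\frac34,1]$ or $[-1,-\frac34]$ according to the sign. Map the real coordinate onto this interval by an increasing affine function.

Let $\mu_2,\mu_3,\mu_4$ be the distributions of the corresponding pairs under $\lambda$. Then $\mu_3$ is a mixture over rectangles, while $\mu_2$ and $\mu_4$ are mixtures over segments of positive slope. We choose the length of the intervals for odd squares so that no slope equals one. Let $\mu_1$ give the even node $w$ and the signs $\sigma,\tau$ the density
\[
\big(\deg(w)+\sigma\tau\Delta(w)\big)/(4H).
\]
This is nonnegative. Summing over either sign removes the second term, so $\mu_1$ has the same marginals as under $\lambda$.

Given a flow $F$, multiply $\lambda$ by $1+\sigma\tau'F_a$ on the links of $a$. The pair $(\theta_2,\theta_3)$ does not involve $\sigma$, and $(\theta_4,\theta_1)$ does not involve $\tau$, so their distributions are unchanged. On link $\ell$,
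\begin{equation}\label{eq:signs}
\sigma\tau=\sigma'\tau'=(-1)^{\ell+1}\sigma\tau'.
\end{equation}
At a node of an inserted square, the changes due to its two links therefore cancel. At an original node they add $\sigma\tau/(4H)$ times the net outflow to the density. So we have a solution, and $\E[\sigma\tau']=\bar F$.

Conversely, take any solution. By the supports of $\mu_1$ and $\mu_3$, it encodes an even node and an odd node, with signs. By the supports of $\mu_2$ and $\mu_4$, their squares are joined by a link. Since that link is unique and acts on each coordinate separately, it carries one node to the other, and \eqref{eq:signs} holds. The distribution of the point on each link has a density, because $\mu_1$ does. For link $\ell$ of arc $a$, let $\rho_{a\ell}/H$ be this density on $R_a$, and let $F_{a\ell}/H$ be the same density weighted by $\sigma\tau'$.

At nodes of inserted squares, the product of the two signs has conditional mean zero. By \eqref{eq:signs}, $F_{a\ell}$ equals a function $F_a$ that does not depend on $\ell$. At original nodes, the formula for $\mu_1$ says that the net outflow of $F$ is $\Delta$. The distribution $\mu_3$ on $a^1$ gives $\rho_{a1}+\rho_{a2}=2$, so $|F_a|\le\min(\rho_{a1},\rho_{a2})\le1$. Thus $F$ is a flow, and again $\E[\sigma\tau']=\bar F$. In both directions, $\sigma$ and $\tau'$ are fair signs, so $\Pr(\theta_1>0>\theta_3)=(1-\E[\sigma\tau'])/4$.
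\end{proof}

\subsection{From Marginal Problems to Demand}\label{section:demand}

We first fix the geometry, which does not depend on $\mu$. Let $C_i$ be the open cell of basket $i$ in Figure~\ref{fig:cells}. The letter $n$ always denotes a vector $(1,\zeta)$ with $\zeta\in[2,3]$.

Call two baskets \textit{neighbors} if they are distinct and both belong to $\{d_k,d_{k+1},d_k+d_{k+1}\}$ for some $k$. By \eqref{eq:costs}, neighbors $i,j$ are the only cheapest baskets at a point $q_{ij}$ with $(\alpha,\beta)$ equal to $(\frac32,\frac32)$, $(3,2)$ or $(2,3)$. Their common boundary has a direction $v\in\{(1,0),(0,1),(1,1),(-1,1)\}$. This direction satisfies
\[
v\cdot x_i=v\cdot x_j,\qquad 1\le v\cdot n\le4.
\]
Move the points $q_{ij}\pm v/4$ slightly into $C_i$. This gives rational prices $q_{ij}^\pm\in C_i$ and a small disc $O_{ij}=O_{ji}$ around $q_{ij}$ such that
\begin{equation}\label{eq:probe}
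\tfrac15\le\pm(q_{ij}^\pm-q)\cdot n\le2\qquad\text{for all }q\in O_{ij}\text{ and all }n.
\end{equation}
For $i\ne0$, let $G_i$ be an open convex set that contains all the $q_{ij}^\pm$ and whose closure lies in $C_i\cap(6,14)^2$. We include $(8,10)$ and $(\frac{31}4,10)$ in $G_{d_1}$, and $(12,10)$ in $G_{d_3}$.

For a budget $(q,m)$, put $z_i=m-q\cdot x_i$. Basket $i$ is below the budget exactly when $c_i<z_i$. Shrink the discs if necessary, and fix a rational $\eps<1/4$ so small that the following hold:
\begin{itemize}
\item Whatever the shocks, $i$ is the only cheapest basket on $G_i$, and only $i$ or $j$ can be cheapest on $O_{ij}\subset(6,14)^2$.
\item Every pair $(z_i,z_j)$ within $3\eps$ of $(\bar c_i,\bar c_j)$ in each coordinate arises from a budget whose price is within half the radius of $O_{ij}$ from $q_{ij}$. The budget can be taken rational if the pair is.
\end{itemize}

\begin{lemma}\label{lem:system}
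The system $P^\mu$ is well defined, satisfies Assumptions~\ref{a:density} and~\ref{a:complete}, and has an explicit description computable from $\mu$. On any three quadrants it is generated by one population of the consumers of Section~\ref{section:example}. If $\mu$ has a solution, the same is true on all budgets.
\end{lemma}

\begin{proof}
Where two quadrants meet, only their common baskets can be cheapest. The two definitions agree there because the marginals of $\mu$ agree. The slope condition makes $\theta_k\pm\theta_{k+1}$ atomless, so on each budget the cheapest basket is almost surely unique. The optimal bundle is then unique and continuous at that budget. This gives weak continuity on each closed quadrant, and hence everywhere.

Write $\Pr(c_i\in dc,\ i\text{ is cheapest})=g_i(c,q)\,dc$. Within each mixture component of $\mu_k$, the four relevant costs are affine in $q$ and in at most three independent uniform variables. So $g_i$ is a weighted sum of volumes of polytope slices. It is thus piecewise polynomial in $(c,q)$, with computable rational coefficients and pieces.

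Given $i$ and the budget, the chosen $x$ is a rational function of $(c_i,\zeta)$ on each of the two branches of the path. This function has a rational inverse off a null set. On the upper branch, $x-x_i=u(1,\zeta)$ determines $u$ and $\zeta$. On the lower branch, $x=(u+2)(x_i-(1,\zeta))$ does. In both cases $y_3=m-q\cdot x$ then determines $c_i$. The change-of-variables formula gives an explicit density.

Any three of the $\mu_k$ form a path, so they can be glued into one distribution by drawing the shocks successively from their conditional distributions. A solution glues all four.
\end{proof}

\begin{lemma}\label{lem:recover}
Every rationalization of $P^\mu$ yields a solution of $\mu$.
\end{lemma}

\begin{proof}
Fix a rationalization. We use only that its choices have no two-cycles.

A \textit{test budget} is a rational $(q,m)$ of one of two kinds. Either $q\in G_i$ and $|z_i-\bar c_i|\le1$, or $q\in O_{ij}$ and this inequality holds for both $i$ and $j$. On a test budget, $P^\mu$ is concentrated on points $x=x_l+tn$, where $l=i$ in the first case and $l\in\{i,j\}$ in the second. Here $0<|t|\le2/19$, since $1+q\cdot n\ge19$. Thus $x$ determines its \textit{cluster} $l$ and its \textit{offset} $t$. There are countably many test budgets, so almost surely all choices on them have this form. If the choice on $(q,m)$ has cluster $i$ and offset $t$, then its cost at another budget $(q',m')$, minus $m'$, is
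\begin{equation}\label{eq:excess}
t\,(q'-q)\cdot n+z_i-z_i'.
\end{equation}

\textit{Step 1: tight pairs.} Call two distinct budgets \textit{tight} if, whatever the shocks, they have the same cheapest baskets. By Lemma~\ref{lem:system}, one population of the consumers of Section~\ref{section:example} generates the data on both. The two choices of such a consumer lie on one increasing path and are almost surely different. So exactly one of them is below the other budget. The two probabilities of choosing below the other budget therefore sum to one. In our rationalization these two events are disjoint. Hence, almost surely, \textit{exactly one of the choices on a tight pair is below the other budget}.

\textit{Step 2: one event for each basket and level.} Take two test budgets with the same $z_i$ whose prices lie in $G_i$ and differ in one coordinate. They are tight, and the sign of $(q'-q)\cdot n$ does not depend on $n$. By \eqref{eq:excess} and Step 1, the two offsets have the same sign. Any two rational points of $G_i$ are joined by finitely many such moves. For rational $s$ with $\eps|s|\le1$, we may thus define, up to null sets,
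\[
E_i(s)=\{\text{the offset is positive when }q\in G_i\text{ and }z_i=\bar c_i+\eps s\}.
\]
Its probability is the $\mu$-probability that the shock of $i$ is less than $s$.

\textit{Step 3: neighbors.} Take a test budget with $q\in O_{ij}$, $z_i=\bar c_i+\eps s$ and $z_j=\bar c_j+\eps s'$. Suppose that its choice has cluster $i$ and positive offset. By \eqref{eq:probe} and \eqref{eq:excess}, this choice is below the budget with price $q_{ij}^-$ and the same $z_i$. A negative offset on that budget would complete a two-cycle. So $E_i(s)$ occurs. The same argument applies to $j$. Under $P^\mu$, the offset is positive exactly when $c_i<z_i$ or $c_j<z_j$. Hence
\begin{equation}\label{eq:union}
\Pr\big(E_i(s)\cup E_j(s')\big)\ge\mu\big(\text{shock of }i<s\ \text{ or shock of }j<s'\big).
\end{equation}
Such a test budget exists for all rational $s,s'\in[-1,1]$.

\textit{Step 4: thresholds.} Apply \eqref{eq:union} to $i=d_k$ and $j=d_k+d_{k+1}$, whose shocks are $\theta_k$ and $-\theta_k$. The right side equals one whenever $s+s'\ge0$. The probabilities of $E_i(s)$ and $E_j(-s)$ sum to one, so these two events are complementary. For $\tilde s\ge s$, the event $E_i(\tilde s)$ contains the complement of $E_j(-s)$, which is $E_i(s)$. The events are thus nested, and there is a random variable $\Theta_k$ with
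\[
E_{d_k}(s)=\{\Theta_k<s\},\qquad E_{d_k+d_{k+1}}(s)=\{-\Theta_k<s\}
\]
almost surely. Its distribution is the prescribed marginal of $\theta_k$.

\textit{Step 5: joint distributions.} Applying \eqref{eq:union} to the other two pairs of neighbors gives
\begin{align*}
\Pr(\Theta_k>s,\ \Theta_{k+1}>s')&\le\mu_k(\theta_k>s,\ \theta_{k+1}>s'),\\
\Pr(\Theta_k<s,\ \Theta_{k+1}>s')&\le\mu_k(\theta_k<s,\ \theta_{k+1}>s').
\end{align*}
The two left sides and the two right sides have the same sum. Both inequalities are therefore equalities, and $(\Theta_k,\Theta_{k+1})\sim\mu_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:budgets}}

Apply Lemma~\ref{lem:marginal} to the first network of Lemma~\ref{lem:machine}. The resulting problem $\mu$ has a solution if and only if $\M$ does not halt. The algorithm outputs $P^\mu$. Parts 1 and 2 follow from Lemma~\ref{lem:system}. If $\M$ halts, $P^\mu$ is not rationalizable by Lemma~\ref{lem:recover}, and Theorem~\ref{thm:flow} gives part 3.

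For the converse, we use the decidability of the first-order theory of the real field \citep{tarski}. Given an explicit system and finitely many rational budgets, each patch probability can be approximated from below by lower Riemann sums. The probabilities on each budget sum to one, so they can be computed to any precision. The vectors that pass the flow test form a computable rational polytope, which is closed. Any failure is therefore detected at some finite precision. Search over all finite rational families and all precisions. By Theorem~\ref{thm:flow}, the search stops exactly when the system is not rationalizable.

For the corollary, let $P^{\mu,\zeta}$ be the system obtained by holding $\zeta$ fixed. Given $J$ budgets, define the \textit{pattern} of a bundle as the set of these budgets that it is below. Say that a system is \textit{consistent} on the budgets if its pattern probabilities are a mixture of acyclic choices of patterns. This is membership in a polytope that depends only on $J$. For $P^\mu$, it is equivalent to passing the flow test.

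For fixed $\zeta$, a pattern probability is a sum of integrals of the piecewise polynomials $g_i$ over intervals whose endpoints are semialgebraic in $\zeta$ and the budgets. It is thus a semialgebraic function with a computable description. By Tarski's theorem, we can decide the sentence
\begin{quote}
for some $\zeta\in[2,3]$ and some family of at most $J$ budgets, $P^{\mu,\zeta}$ is not consistent.
\end{quote}
If $\M$ does not halt, the sentence is false for every $J$. If $P^\mu$ fails the flow test on at most $J$ budgets, the sentence is true, by convexity of the polytope. A computable bound $J(L)$ would therefore decide the halting problem. \qed

\subsection{Proof of Theorem~\ref{thm:engel}}

By Lemmas~\ref{lem:machine} and~\ref{lem:marginal}, it suffices to compute, from a cyclic marginal problem $\mu$, a system that passes all finite tests if and only if $\mu$ has a solution.

\textit{The budgets.} Let $\pi_1,\dots,\pi_8$ be the cyclic list $3d_1,\ d_1+d_2,\ 3d_2,\ \dots,\ 3d_4,\ d_4+d_1$. The prices are $q_t=q^\circ+\pi_t$. We call $q^\circ+3d_k$ the $k$th \textit{outer} price and $q^\circ+d_k+d_{k+1}$ the $k$th \textit{inner} price. Put
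\[
\psi(\pi)=400+(10,10)\cdot\pi-|\pi|^2,\qquad\bar e_t=\psi(\pi_t).
\]
The circle through three consecutive points $\pi_t$ has center $o=\frac74d_k$ and squared radius $\varrho=\frac{25}{16}$, or center $o=\frac72(d_k+d_{k+1})$ and $\varrho=\frac{25}2$. In both cases the other five points lie strictly outside it. The affine function $\psi(\pi)+|\pi-o|^2-\varrho$ is the cost at $q^\circ+\pi$ of a bundle with $x\in[3,17]^2$ and $y_3\ge60$.

By continuity, there is a rational $\kappa>0$ with the following property. For every $e\in\R^8$ with $\max_s|e_s-\bar e_s|\le10\kappa$, the unique bundle $y^t(e)$ that costs $e_s$ at $q_s$ for $s=t-1,t,t+1$ is strictly positive, and it costs more than $e_s$ at the other five prices. The observed incomes are $\bar e_t+\delta$, with $|\delta|<2\kappa$ at outer prices and $0<\delta<2\kappa$ at inner prices.

\textit{The system.} Let $\zeta$ be uniform on $[2,3]$ and independent of the shocks. Put $r_k=1$ for odd $k$ and $r_k=\zeta$ for even $k$. Define
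\[
e_t(u)=\begin{cases}
\bar e_t+r_ku+\kappa\theta_k&\text{at the $k$th outer price},\\
\bar e_t+r_ku&\text{at the $k$th inner price}.
\end{cases}
\]
On $(q_t,m)$ the consumer chooses $y^t(e(u))$, where the level $u$ solves $e_t(u)=m$. Note that $|u|\le3\kappa$. The choice involves only $(\theta_k,\zeta)$ at the $k$th outer price and only $(\theta_k,\theta_{k+1},\zeta)$ at the $k$th inner price. So $\mu$ determines its distribution.

The bundle is an invertible affine function of its costs at the two adjacent prices. At an outer price, these costs exceed their baseline values by $u$ and $\zeta u$ in some order. This is a rational function of $(\theta_k,\zeta)$ with a rational inverse. At an inner price, they exceed their baseline values by $\kappa(\theta_k,\theta_{k+1})$, plus $\delta$ in one coordinate and $\delta\zeta^{\pm1}$ in the other. For a segment component of $\mu_k$, the map again has a rational inverse. For a rectangle component, the density is a step function times a difference of two values of the distribution function of $\zeta^{\pm1}$. The system is therefore explicit.

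\textit{A solution gives flows.} Suppose that the shocks are drawn from a solution. A bundle chosen at level $u$ costs at least $e_s(u)$ at every $q_s$. If it is below another budget, that budget has a higher level. Hence the choices are acyclic, and every finite family passes.

\textit{Flows give a solution.} Suppose that every finite family passes, and apply Lemma~\ref{lem:countable} to the budgets with rational incomes. In the construction above, a choice is below a budget at an adjacent price exactly when that budget has the higher level. So the two probabilities of choosing below the other budget sum to one. As in Step 1 of Lemma~\ref{lem:recover}, exactly one of the two choices is below the other budget, almost surely.

For small rational $\delta>0$, consider the choice at the $k$th inner price when income exceeds its baseline by $\delta$. Let $\kappa R_k^+(\delta)$ and $\kappa R_{k+1}^-(\delta)$ be its costs, in excess of baseline, at the $k$th and $(k+1)$th outer prices. These variables are bounded, and the distribution of $(R_k^+(\delta),R_{k+1}^-(\delta))$ tends to $\mu_k$ as $\delta\to0$. We claim that, for small $\delta'>3\delta$,
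\begin{equation}\label{eq:readings}
R_k^-(\delta)\le R_k^+(\delta')\quad\text{and}\quad R_k^+(\delta)\le R_k^-(\delta').
\end{equation}
If the first inequality fails, take a budget at the $k$th outer price whose rational income lies strictly between the two costs. Let $Y$ be its choice. The choice on the $k$th inner budget is below this budget, so $Y$ costs at least $\delta'$ above baseline at the $k$th inner price. By the support of its distribution, $Y$ then costs at least $\delta'/3>\delta$ above baseline at the $(k-1)$th inner price. So $Y$ is not below the $(k-1)$th inner budget, and the choice there is not below the outer budget. This is a contradiction. The second inequality is symmetric.

By \eqref{eq:readings}, both $R_k^+(\delta)$ and $R_k^-(\delta)$ are at most $R_k^+(16\delta)$. All three means have the same limit, so $\E|R_k^+(\delta)-R_k^-(\delta)|\to0$. Any weak limit point of $(R_1^+(\delta),\dots,R_4^+(\delta))$ is then a solution of $\mu$. \qed

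\subsection{Proof of Theorem~\ref{thm:welfare}}

Let $\mu$ come from the second network of Lemma~\ref{lem:machine}. The zero flow gives a solution, so $P^\mu$ is rationalizable. Let $\B$ have $q=(8,10)$ and $z_{d_1}=\bar c_{d_1}+\frac34\eps$. Let $\B'$ have $q=(12,10)$ and $z_{d_3}=\bar c_{d_3}-\frac34\eps$.

A consumer of Section~\ref{section:example} attains the utilities
\[
\frac{\eps(\frac34-\theta_1)}{9+10\zeta}\ \text{ on }\B,\qquad
\frac{\eps(-\frac34-\theta_3)}{13+10\zeta}\ \text{ on }\B'.
\]
Since $\frac34\le|\theta_1|,|\theta_3|\le1$, she strictly prefers $\B$ unless $\theta_1>0>\theta_3$. If $\M$ does not halt, some solution gives this event probability at most $0.01$. Thus $\overline W(\B,\B')\ge0.99$.

Now suppose that $\M$ halts, and take any rationalization $U$. The variables $\Theta_k$ of Lemma~\ref{lem:recover} form a solution, so $\Pr(\Theta_1>0>\Theta_3)\ge0.24$. It suffices to show that $\B'$ is strictly preferred on this event. For $i=d_k$, we now write $c_i=\bar c_i+\eps\Theta_k$ and $b_i=(x_i,c_i)$.

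Let $i,j$ be neighbors among $d_1,\dots,d_4$. Almost surely, the following hold on all test budgets with $q\in O_{ij}$:
\begin{enumerate}
\item[(a)] The offset is positive if and only if $z_i>c_i$ or $z_j>c_j$.
\item[(b)] If the cluster is $i$ and the offset is $t>0$, then $t\le5(z_i-c_i)$. The same holds for $j$.
\end{enumerate}
For (a), Step 3 of Lemma~\ref{lem:recover} gives one inclusion, and Step 5 shows that the two events have equal probability. For (b), Step 3 gives $z_i>c_i$. Take a test budget with price $q_{ij}^-$ and $z_i'<c_i$. Its choice has negative offset, so by \eqref{eq:excess} it is below the given budget. To avoid a two-cycle, we need $-t/5+z_i-z_i'\ge0$. Let $z_i'\uparrow c_i$. The same argument, with $(\frac{31}4,10)$ in place of $q_{ij}^-$, proves (b) for $i=d_1$ at $q=(8,10)$.

\textit{We claim that $U(b_i)=U(b_j)$.} Suppose that $U(b_i)<U(b_j)$. By (b), choices with cluster $i$ and positive offset approach $b_i$ uniformly as $z_i\downarrow c_i$. By upper semicontinuity, there is $\gamma\in(0,\eps)$ such that these choices are worse than $b_j$ when $z_i<c_i+\gamma$. If also $z_j>c_j$, then $b_j$ is affordable. By (a) and (b), test budgets with $q\in O_{ij}$ therefore satisfy
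\begin{equation}\label{eq:switch}
z_i<c_i+\gamma,\ \ z_j>c_j\quad\Longrightarrow\quad\text{the cluster is $j$ and }0<t\le5(z_j-c_j).
\end{equation}

Take a test budget with price $q_{ij}^+$ and $z_i=z^+\in(c_i,c_i+\gamma/2)$. Let $t^+>0$ be its offset. Fix a rational $z\in(c_i,z^+)$ with $z^+-z<t^+/5$, and a rational $\nu$ with $0<\nu<(z^+-z)/2$. For a small rational $\delta>0$, choose a test budget $(q,m)$ with $q$ within half the radius of $O_{ij}$ from $q_{ij}$, with $z_i=z$, and with $c_j-\delta<z_j<c_j$. By (a) and (b), its choice has cluster $i$ and offset $t>0$. The choice at $q_{ij}^+$ is below $(q,m)$, by \eqref{eq:probe} and \eqref{eq:excess}. To avoid a two-cycle, we need $2t+z-z^+\ge0$. Hence $t>\nu$.

Let $(q',m')$ have $q'=q+(2\delta/\nu)v$, with both $z_i$ and $z_j$ raised by $2\delta$. This is possible because $v\cdot x_i=v\cdot x_j$. For small $\delta$, it is a test budget with $q'\in O_{ij}$, it forms a tight pair with $(q,m)$, and \eqref{eq:switch} applies to it. So its cluster is $j$, and its offset satisfies $t'\le10\delta$. Since $t\,v\cdot n>\nu$, formula \eqref{eq:excess} shows that the choice on $(q,m)$ is above $(q',m')$. By tightness, the choice on $(q',m')$ is below $(q,m)$. By \eqref{eq:excess} again, this requires $4t'>\nu$, which is impossible for $\delta<\nu/40$. The claim follows by symmetry.

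In particular, $U(b_{d_1})=U(b_{d_2})=U(b_{d_3})$. Suppose that $\Theta_1>0>\Theta_3$. Then, almost surely, $z_{d_1}<c_{d_1}$ on $\B$, and $b_{d_3}$ is below $\B'$. At the price of $\B$, the choices converge to $b_{d_1}$ as $z_{d_1}\downarrow c_{d_1}$, by (b). Each of them is at least as good as the choice on $\B$. By upper semicontinuity and because $U$ is increasing,
\[
\max_{\B}U\le U(b_{d_1})=U(b_{d_3})<\max_{\B'}U.
\]
Hence $\overline W(\B,\B')\le0.76$. The two cases differ by more than $0.2$, so an approximation to within $0.1$ would decide the halting problem. \qed

\end{document}
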